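# Exactly unbiased waveform based spike sorting: an algebraic criterion, and a sharp threshold for two neurons

Claude

*Autonomous unpublished manuscript*

**Ventura proved that standard hard spike sorters bias tuning curves when waveform clusters overlap, and conjectured that no sorter based on waveforms alone escapes this. We examine the conjecture for sorters that know the waveform distributions and see the waveforms, grouped in trials of $n$ spikes with a constant but hidden covariate. The clusters are assumed to have finite $\chi^2$ divergences and to be jointly irreducible, as two Gaussians with a common covariance are. Exactly unbiased hard labels exist for some $n$ if and only if a polynomial vanishes on the range of the firing proportions and nowhere on the boundary of the simplex. Our main result concerns two neurons without joint spikes, each firing at least a fraction $\delta$ of the spikes in each of $k$ conditions. As $k\to\infty$, the least $n$ for which one sorter is consistent for all such tuning curves is asymptotic to a constant times $k$. We identify the constant by an extremal problem in potential theory. As $\delta\to0$ it is asymptotic to $2/(J\delta^2)$, where $J$ is the smaller $\chi^2$ divergence between the clusters. For evenly spaced proportions the corresponding constant is asymptotic to $(\log 4)/(J\delta)$.**

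clustering | tuning curves | hard assignments | lower bound | potential theory

Tuning curves are usually estimated from spike trains that were sorted without reference to the stimulus. Ventura (1) showed that the standard hard classification rules then give inconsistent estimates unless the clusters are disjoint. Her remedy uses soft assignments that depend on the covariate (1, 2). She conjectured that overlap defeats every waveform based sorter, and pointed out that the remedy gives up the convenience of sorting only once.

A sorter need not treat each waveform separately, however. Spikes from one trial share a covariate value, so each says something about the others. When clusters overlap, a finite trial reveals neither the labels nor the covariate with certainty. The question is whether the errors can be made to cancel exactly at every covariate value.

We first characterize the tuning curves for which they can. This yields counterexamples to the conjecture, as well as tuning curves for which it holds against every sorter. We then prove, for two neurons, a lower bound on the number of spikes that a trial must contain, and construct sorters that attain it asymptotically.

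## 1. Background and Results

An electrode records events of $m\ge2$ classes $x$, which may be neurons, joint spikes or noise. Class $x$ has a known waveform density $f_x$ on a Euclidean space. Write $f_p=\sum_xp_xf_x$, and let $\mathcal S$ be the probability simplex in $\mathbb R^m$.

An experiment has $R$ independent, identically distributed trials. In each, a covariate $c$ is drawn, followed by $n$ independent waveforms with density $f_{\pi(c)}$. The rate of class $x$ is $\pi_x(c)$ times the total event rate, which needs no sorting, so our target is $\pi(c)$. Let $K$ be the support of the law of $\pi(c)$. We assume that $K$ does not meet the boundary $\partial\mathcal S$, where some class is silent.

Except in Theorem 1.2, we also assume the following.

- **(A1)** The $f_x$ are positive on the same set, and $\int f_x^2/f_{x'}<\infty$ for all $x,x'$.
- **(A2)** If $p\in\mathbb R^m$ and $f_p\ge0$ almost everywhere, then $p\ge0$.

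Condition (A2) is joint irreducibility (3), and it implies linear independence. Both conditions hold for Gaussians with a common covariance whose means are distinct vertices of their convex hull.

### 1.1. Background

**Waveform based sorters.** A *sorter* gives every event one hard label. It may use all waveforms, their grouping into trials, and independent randomness, but not the covariates. Suppose that $c$ takes finitely many values, called conditions. The sorter is *consistent* if, as $R\to\infty$ with $n$ fixed, the label frequencies in each condition converge in probability to $\pi(c)$.

**Reduction to one trial.** A *rule* is a measurable map $T$ from $n$ waveforms to $\mathcal S$. Its bias
$$h(p)=E_pT-p=\int T(a_1,\dots,a_n)\prod_{j=1}^nf_p(a_j)\,da-p \qquad [1]$$
is a polynomial of degree at most $n$. Rules form a weak\* compact subset of $L^\infty$, so for fixed $n$ their biases form a compact set of polynomials. Let $n^*(K)$ be the least $n$ for which some rule has $h=0$ on $K$. Every larger $n$ then works too.

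Every rule gives a sorter. Symmetrize $T$, draw $V$ uniformly from $[0,1)$, and use label $x$ exactly
$$\lfloor V+n(T_1+\dots+T_x)\rfloor-\lfloor V+n(T_1+\dots+T_{x-1})\rfloor$$
times. Among labelings with these counts, take one of maximum likelihood, breaking ties at random. By symmetry, each event receives label $x$ with probability $E_pT_x$. For two neurons, this ranks the spikes by likelihood ratio and lets the trial determine the cut.

Conversely, take any sorter. Average its label frequencies in trial $r$ over the other trials and its own randomness, and then average the resulting functions over $r$. This gives a rule $T_R$ that depends on the experiment only through the law of the waveforms. By independence, the mean label frequency at covariate $c$ is $E_{\pi(c)}T_R$.

If $n<n^*(K)$, compactness therefore bounds the largest bias on $K$ away from zero, uniformly over sorters and over $R$. If the sorter is consistent, every weak\* limit point of $T_R$ is unbiased on $K$.

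**Earlier work.** Linear corrections estimate mixture proportions without bias (4, 5). They can return negative counts, so they do not define spike trains. Dong et al. (6) assign hard labels jointly to match target totals, as we do above. Our difficulty is to find totals that are both feasible and unbiased.

Hoeffding (7) studied unbiased estimators that respect range constraints in the multinomial model. The last step of Lemma 3.1 is the classical argument behind Pólya's positivity theorem (8). The bound $2k-1$ in Theorem 1.4 comes from the identifiability of binomial mixtures (9). We know of no earlier determination of $n^*(K)$ or of its growth.

### 1.2. Results

**Theorem 1.1.** *We have $n^*(K)<\infty$ if and only if some real polynomial vanishes on $K$ and has no zero on $\partial\mathcal S$.*

Every finite $K$ meets this criterion, and for two classes only finite sets do. For three neurons without joint spikes, with $c$ ranging over the circle, the shape of the tuning curves decides the matter.

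- Positive, linearly independent cosine tuning curves can be sorted without bias once $n$ is large enough.
- Exponential cosine curves $\exp\{\alpha_x+\theta_x\cdot(\cos c,\sin c)\}$, with $\theta_1,\theta_2,\theta_3$ not collinear, cannot be sorted without bias for any $n$.

The construction also works in the time bin model of ref. 1, with random spike counts and joint spikes.

**Theorem 1.2.** *Let a trial consist of $n$ independent time bins with a common covariate $c$. In each bin, two neurons spike independently with probabilities $\lambda_i(c)=\alpha_i+\beta_i\cos(c-c_i)\in(0,1)$, where $\beta_i\ne0$ and $\sin(c_1-c_2)\ne0$. Let the waveform densities $f_{10},f_{01},f_{11}$ be linearly independent. For all large $n$ there is a sorter, depending on the range of $(\lambda_1,\lambda_2)$, whose hard spike trains satisfy $E(Y_i\mid c)=\lambda_i(c)$ in every bin and for every $c$.*

We now return to trials of $n$ events and take $m=2$. Identify $p$ with the proportion of neuron 1. For complex $z$ put
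$$f_z=zf_1+(1-z)f_2,\qquad N(z)=\int|f_z|,\qquad \varphi=\log N .$$
Fix $0<\delta<1/2$. For a probability measure $\nu$ on $[\delta,1-\delta]$, let $t(\nu)$ be the supremum of all $t\ge0$ for which some subharmonic function $u$ on $\mathbb C$ satisfies
$$u\le\varphi,\qquad u(0)=u(1)=0,\qquad \Delta u\ge2\pi t\,\nu. \qquad [2]$$
Let $\tau_\delta=\inf_\nu t(\nu)$.

**Theorem 1.3.** *For two neurons, $\tau_\delta>0$. Let $K_k\subset[\delta,1-\delta]$ consist of $k$ distinct points. Then $n^*(K_k)\ge k$. If the empirical measures of $K_k$ converge weakly to $\nu$, then*
$$n^*(K_k)/k\to1/t(\nu).$$

So far the sorter has been tailored to $K$. For finitely many conditions, the necessary information can be learned from the waveforms. Let $n(k,\delta)$ be the least $n$ for which a single sorter is consistent in every experiment with at most $k$ conditions, arbitrary positive condition probabilities, and proportions in $[\delta,1-\delta]$.

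**Theorem 1.4.** *Consider two neurons.*

*(a) One sorter, depending only on $f_1,f_2,n$, is consistent in every experiment that has at most $n/2$ conditions and satisfies $n^*(K)\le n$.*

*(b) We have $n(k,\delta)\ge2k-1$, and $n(k,\delta)/k\to\max(2,1/\tau_\delta)$ as $k\to\infty$.*

The constants become explicit when a neuron may be nearly silent. Put
$$J(p)=\int\frac{(f_1-f_2)^2}{f_p},\qquad J=\min\{J(0),J(1)\}.$$

**Theorem 1.5.** *For two neurons, as $\delta\to0$,*
$$\lim_{k\to\infty}\frac{n(k,\delta)}k\sim\frac{2}{J\delta^2}. \qquad [3]$$
*If $K_k$ consists of $k$ evenly spaced points from $\delta$ to $1-\delta$, then*
$$\lim_{k\to\infty}\frac{n^*(K_k)}k\sim\frac{\log4}{J\delta}. \qquad [4]$$

## 2. Discussion

For two neurons, a rule that labels each spike from its own waveform is the case $n=1$. Theorem 1.3 shows that it is biased whenever the proportion takes two values, as Ventura expected. Longer trials make exact cancellation possible, but only for proportionally many conditions. Below the threshold, no number of additional trials helps.

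Eq. 3 has a simple reading. Consider the Kullback–Leibler divergence between the waveform distributions when a neuron is silent and when it has share $\delta$. For the neuron that is harder to detect, this is asymptotic to $J\delta^2/2$. A trial must therefore carry one nat of such information for each condition in the experiment. The proof shows that the worst case has all conditions crowded near silence, which is why Eq. 4 is smaller by a factor of order $\delta$.

The thresholds are proved only for two neurons, and Eqs. 3 and 4 are iterated limits. They may be poor approximations at moderate $k$ and $\delta$. We assume known waveform distributions and conditionally independent waveforms, and we make no claim about variance or computational cost. The soft assignments of ref. 1 face no such threshold, since they use the covariate. Our results quantify the cost of withholding it while insisting on hard labels.

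## 3. Methods

Write $\Sigma p$ for the sum of the coordinates of $p$. Positive constants $C$ and $\gamma$ may change from line to line and do not depend on $n$ or $k$.

**Lemma 3.1.** *Let the $f_x$ be linearly independent, and let $Q$ be a real polynomial. Suppose that every point of*
$$Z=\{p\in\mathbb R^m:\ Q(p)=0,\ f_p\ge0,\ \Sigma p\le1\}$$
*has positive coordinates. Consider $n$ independent slots, each holding a waveform with subprobability density $f_p$ and otherwise empty. For large $n$ there is a statistic $T\ge0$ such that $\Sigma T$ is the fraction of occupied slots and $E_pT=p$ for all $p\in Z$.*

*Proof:* Take nested finite partitions that generate the Borel sets of waveform space. For one such partition, let $Bp$ be the vector of integrals of $f_p$ over its cells. The kernels of $B$ decrease to $\{0\}$, so $B$ is eventually injective. The sets $\{p:Bp\ge0,\ \Sigma p\le1\}$ are then compact, and they decrease to $\{p:f_p\ge0,\ \Sigma p\le1\}$. One of them must therefore miss the closed set $\{Q=0\}\setminus(0,\infty)^m$. Fix that partition.

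Choose a left inverse $L$ of $B$ with $\Sigma Ly=\Sigma y$. Any left inverse can be adjusted in this way by spreading the discrepancy evenly over the coordinates. On $\mathcal Y=\{y\ge0:\Sigma y\le1\}$ define
$$\psi(y)=\gamma\{Q(Ly)^2+\|BLy-y\|^2\},$$
with $\gamma$ small enough that $\psi\le1$. At every zero of $\psi$ in $\mathcal Y$, the vector $Ly$ is strictly positive. For an integer $s$, put $\theta=(1-\psi)^s$ and
$$P_x(y)=\theta(y)(Ly)_x+\{1-\theta(y)\}\,\Sigma y/m .$$

On a fixed neighborhood of the zeros of $\psi$, each $(Ly)_x$ is bounded below by a positive constant. Off that neighborhood, $\theta\to0$ uniformly as $s\to\infty$, while $\|Ly\|\le C\Sigma y$. So for some $s$ we have $P_x(y)\ge\gamma\Sigma y$ throughout $\mathcal Y$. Also $P(0)=0$, $\Sigma P(y)=\Sigma y$, and $P(Bp)=p$ for $p\in Z$.

Let $n_j$ be the cell counts and $\hat y_j=n_j/n$. Obtain $T$ from $P$ by replacing each monomial $y^\alpha$ with its unbiased estimator $\prod_j(n_j)_{\alpha_j}/(n)_{\Sigma\alpha}$, where the brackets denote falling factorials. Each nonconstant monomial estimator has one factor equal to some $\hat y_j$, and its other factors are within $C/n$ of the corresponding coordinates of $\hat y$. Hence $\|T-P(\hat y)\|\le C\Sigma\hat y/n$, and $T\ge0$ for large $n$. By linearity, $\Sigma T=\Sigma\hat y$ and $E_pT=P(Bp)$. Q.E.D.

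**Proof of Theorem 1.1:** If $Q$ is a polynomial as in the theorem, apply Lemma 3.1 to $Q^2+(\Sigma p-1)^2$. Its hypothesis holds by (A2).

Conversely, let $T$ be unbiased on $K$, and put $Q=\sum_xh_x^2$. Suppose that $Q(p)=0$ at some $p\in\mathcal S$ with $p_x=0$. Then $E_pT_x=0$, so $T_x=0$ almost everywhere by (A1). This contradicts unbiasedness on $K$. Q.E.D.

For the cosine example, write the rate vector as $A(1,\cos c,\sin c)^\top$ with $A$ invertible. Put $(v_0,v_1,v_2)^\top=A^{-1}p$. The zeros of $v_1^2+v_2^2-v_0^2$ in $\mathcal S$ are exactly the points $\pi(c)$.

For the exponential cosine example, take a polynomial vanishing on $K$ and homogenize it using $\Sigma p$. Substituting the rates gives an identity
$$\sum_jb_j\exp\{v_j\cdot(\cos c,\sin c)\}=0 ,$$
with one term for each monomial. The $v_j$ are distinct because the $\theta_x$ are not collinear. The identity extends to $c=s-iy$. As $y\to\infty$, the real part of exponent $j$ is $\tfrac12e^yv_j\cdot(\cos s,\sin s)+o(1)$. For generic $s$ these inner products are distinct, so every $b_j$ is zero. The polynomial therefore vanishes on all of $\mathcal S$.

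**Proof of Theorem 1.2:** The rates trace an ellipse $\{\mathcal E=0\}\subset(0,1)^2$, with $\mathcal E$ quadratic. Put $l_1=p_{10}+p_{11}$, $l_2=p_{01}+p_{11}$, and
$$Q=\mathcal E(l_1,l_2)^2+(p_{11}-l_1l_2)^2 .$$
The real zeros of $Q$ are exactly the positive vectors $(\lambda_1(1-\lambda_2),(1-\lambda_1)\lambda_2,\lambda_1\lambda_2)$. Apply Lemma 3.1, and round and assign the labels to the occupied bins as in Section 1.1. Q.E.D.

**Analytic preliminaries.** From now on $m=2$, $d=f_1-f_2$, and rules take values in $[0,1]$. We use two standard theorems.

- **(H1)** (ref. 10, Theorem 4.1.9.) Let $u_j$ be subharmonic on $\mathbb C$ and locally uniformly bounded above. Either $u_j\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Under such convergence, $\limsup_j\sup_D(u_j-\psi)\le\sup_D(u-\psi)$ for every compact $D$ and continuous $\psi$.
- **(H2)** (ref. 11, Theorem 4.4.2.) If $g$ is subharmonic and $F$ is smooth with $\int|F|^2e^{-g}<\infty$, there is $v$ with $\bar\partial v=F$ and $\int|v|^2e^{-g}(1+|z|^2)^{-2}\le\int|F|^2e^{-g}$.

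Passing between polynomials and subharmonic envelopes with these tools is a familiar technique in complex geometry (12). The link between such envelopes and Hele-Shaw flow is also known (13).

**Lemma 3.2.** *(a) $N\ge1$, with equality exactly on $[0,1]$, and $N$ is comparable to $1+|z|$. The function $\varphi$ is Lipschitz, subharmonic and in $W^{2,1}_{\rm loc}$, with $\int\Delta\varphi=2\pi$.*

*(b) For $p\in[0,1]$,*
$$\varphi(p+z)=\tfrac12J(p)(\operatorname{Im}z)^2+o(|z|^2),\qquad \liminf_{z\to p}\Delta\varphi(z)\ge J(p)>0 .$$

*Proof:* We have $N\ge|\int f_z|=1$. Equality requires $f_z\ge0$, which by (A2) means $z\in[0,1]$. The growth and Lipschitz bounds follow from $f_z=f_2+zd$. The continuous function $\varphi=\sup_{|\sigma|\le1}\log|\int\sigma f_z|$ is subharmonic, and its logarithmic growth gives the total mass.

Where $d(a)\ne0$, we have $|f_z(a)|=|d(a)||z-z_a|$ for a real $z_a$. The second derivatives of $|z-z_a|$ are locally integrable uniformly in $z_a$. Thus $N\in W^{2,1}_{\rm loc}$, and with $\sigma_z=\overline{f_z}/|f_z|$,
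$$2\partial N=\int\sigma_zd,\qquad \Delta N=\int\frac{d^2}{|f_z|},\qquad \Delta\varphi=\frac{\Delta N}N-\frac{|\nabla N|^2}{N^2}.$$
As $z\to p$, dominated convergence gives $\nabla N\to0$, and Fatou's lemma gives the bound on $\Delta\varphi$.

For the expansion, note that $|1+\zeta|-1-\operatorname{Re}\zeta$ lies in $[0,|\zeta|^2/2]$ and equals $\tfrac12(\operatorname{Im}\zeta)^2+O(|\zeta|^3)$ near zero. Set $\zeta=zd/f_p$ and integrate against $f_p$. Dominated convergence applies because $J(p)<\infty$ by (A1). Q.E.D.

The next lemma turns a polynomial into a bounded statistic. It uses a weighted Cauchy formula of the type in ref. 14. With $e^{o(n)}$ in place of $n+1$, it also follows from Finski's comparison of symmetric tensor norms (15).

**Lemma 3.3.** *If a polynomial $r$ satisfies $|r|\le MN^n$ on $\mathbb C$, there is a complex statistic $S$ with $|S|\le(n+1)M$ and $E_pS=r(p)$ for $0<p<1$.*

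*Proof:* Define
$$S=\frac{n+1}{2\pi}\int_{\mathbb C}\frac{r(z)}{N(z)^n}\prod_{j=1}^n\sigma_z(a_j)\,\Delta\varphi(z)\,dA(z).$$
The bound follows from Lemma 3.2(a). Fix $p$ and put
$$b(z)=N(z)^{-1}\int\sigma_zf_p=1+2(p-z)\partial\varphi(z).$$
The function $H=rb^{n+1}$ lies in $W^{1,1}_{\rm loc}$. It is smooth near $p$, since $|f_z|\ge\gamma(f_1+f_2)$ there. Also $|H|\le M/N\to0$ at infinity, and
$$\bar\partial H=\tfrac12(n+1)(p-z)\,r\,b^n\Delta\varphi .$$
The Cauchy–Pompeiu formula now gives
$$r(p)=H(p)=\frac{n+1}{2\pi}\int rb^n\Delta\varphi\,dA=E_pS .$$
Q.E.D.

**Lemma 3.4.** *For $0<\rho<1/4$ there are rules $T^0$ with values in $[\rho/8,1-\rho/8]$ whose biases satisfy $|h^0(z)|\le Ce^{-\gamma n}N(z)^n$ whenever $|z|\ge\rho$ and $|z-1|\ge\rho$.*

*Proof:* Choose a bounded real $W$ with $\int Wf_1=1$ and $\int Wf_2=0$, and let $\bar W$ be its average over the trial. Choose a smooth $\Psi:\mathbb R\to[\rho/8,1-\rho/8]$ that equals the identity on $[\rho/4,1-\rho/4]$ and equals $1/2$ off a compact set. Let $\Psi_n$ be its convolution with a centered Gaussian of variance $1/n$. Put $T^0=\Psi_n(\bar W)$, so that
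$$h^0(z)=\int\{\Psi_n(\bar W)-\bar W\}\prod_jf_z(a_j)\,da .$$

Suppose first that $z$ lies in a sufficiently thin open neighborhood of $[\rho,1-\rho]$. Under the probability density $|f_z|/N(z)$, the mean of $W$ then lies in $[3\rho/4,1-3\rho/4]$. By Hoeffding's inequality, $\bar W\in[\rho/2,1-\rho/2]$ except with exponentially small probability. On that interval, $|\Psi_n(w)-w|\le Ce^{-\gamma n}$. This proves the bound for these $z$.

On the remaining set, $N\ge1+\gamma$, so $|z|/N^n$ is uniformly exponentially small. Write $\Psi(w)=\int e^{i\xi w}\mu(d\xi)$ for a finite complex measure $\mu$. Then
$$\frac{h^0(z)+z}{N^n}=\int e^{-\xi^2/2n}\Big(\frac1N\int e^{i\xi W/n}f_z\Big)^n\mu(d\xi).$$
The bracket has modulus at most $\min\{1,\ 1/N+\|W\|_\infty|\xi|/n\}$. This is bounded away from 1 when $|\xi|/n$ is below a small constant. For larger $|\xi|$, the Gaussian factor is exponentially small. Q.E.D.

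Eq. 2 gives contact with $\varphi$ at two points, whereas the construction needs contact on neighborhoods of them. Let $U(z)=\int\log|z-p|\,\nu(dp)$.

**Lemma 3.5.** *If $0<t<t(\nu)$, there is a subharmonic $g$ with $g+tU\le\varphi$ on $\mathbb C$ and with equality near 0 and 1.*

*Proof:* Take a solution of Eq. 2 with parameter $t_1>t$, and write it as $g_1+t_1U$ with $g_1$ subharmonic. Let $D$ be the union of two small discs about the endpoints $e\in\{0,1\}$, at positive distance from $[\delta,1-\delta]$, on which $\Delta\varphi\ge J/2$. Off $[\delta,1-\delta]$ put $\Phi=\varphi-t_1U$. Near $e$ put $P=\tfrac12J(e)(\operatorname{Im}z)^2-t_1U$. Then $P$ is smooth, $g_1\le\Phi=P+o(|z-e|^2)$, and $g_1(e)=P(e)$.

Choose $\chi\in C_c^\infty(D)$ equal to 1 near both endpoints. Choose a smooth $\beta$ that equals $|z-e|^2$ near each $e$, is positive elsewhere, and is constant off a compact subset of $D$. For small fixed $\kappa>0$ and $|s|\le\eta$, define
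$$g^s(z)=g_1(z+s)-\chi(z)\{P(z+s)-P(z)\}-\kappa\beta(z+s).$$
We claim that, uniformly in $s$ as $\eta\to0$,
$$g^s+t_1U\le\varphi+o(\eta^2)\ \text{ on }\mathbb C,\qquad (g^s+t_1U-\varphi)(e-s)=o(\eta^2). \qquad [5]$$

The second statement holds because $g^s(e-s)=P(e-s)$. For the first, let $0<\epsilon<\kappa/3$. On a small enough fixed neighborhood of $e$,
$$g^s(z)-\Phi(z)\le\epsilon(|z+s-e|^2+|z-e|^2)-\kappa|z+s-e|^2\le2\epsilon\eta^2 .$$
Outside these neighborhoods, $\kappa\beta(z+s)$ is bounded below by a positive constant, and the term containing $\chi$ is $O(\eta)$. Moreover, $g_1(z+s)+t_1U(z)-\varphi(z)\le o(1)$ uniformly. This follows from upper semicontinuity in $(z,s)$ for $|z|\le2$, and from the Lipschitz property of $\Phi$ for larger $|z|$. This proves Eq. 5.

Let $\lambda=t/t_1<1$. The smooth terms in $g^s$ have Laplacian $O(\kappa+\eta)$, supported in $D$. Hence $\lambda g^s+(1-\lambda)\varphi$ is subharmonic when $\kappa$ and $\eta$ are small. The supremum of these functions over $|s|\le\eta$ is upper semicontinuous, and so it is subharmonic too. By Eq. 5, subtracting a constant of size $o(\eta^2)$ gives a subharmonic $g_2$ with $g_2+tU\le\varphi$ everywhere and $g_2+tU\ge\varphi-o(\eta^2)$ on $|z-e|\le\eta$.

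Finally, take a smooth $\psi\ge0$ that equals 0 on $|\zeta|\le1/2$, equals a positive constant on $|\zeta|\ge3/4$, and has $|\Delta\psi|\le J/2$. On $|z-e|<\eta$, replace $g_2$ by
$$\max\{g_2,\ \varphi-tU-\eta^2\psi((z-e)/\eta)\}.$$
Both entries are subharmonic. For small $\eta$ the first is larger near the boundary circle, so the result is subharmonic on $\mathbb C$. It has the required properties. Q.E.D.

**Proof of Theorem 1.3:** *Positivity.* Let $\omega(\zeta)=\tfrac12(|\zeta|^2-1)-\log|\zeta|$ on the unit disc, and $\omega=0$ outside. Then $\omega\ge0$, and $\Delta\omega$ is twice the indicator of the disc minus a point mass $2\pi$ at zero. Consequently
$$u(z)=\varphi(z)-t\int\omega\big((z-p)/r_p\big)\,\nu(dp) \qquad [6]$$
solves Eq. 2, provided that $r_p\le\min(p,1-p)$ and $\Delta\varphi\ge2t/r_p^2$ on $|z-p|<r_p$. By Lemma 3.2(b) and compactness, $\Delta\varphi\ge J_*>0$ near $[0,1]$. A small constant radius therefore gives $\tau_\delta>0$.

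*Lower bound.* Let $T$ be unbiased on $K_k$, with $n=n^*(K_k)$ and bias $h$. Eq. 1 gives $|h|\le CN^n$. For $s=n^{-1/2}$, the Cauchy–Schwarz inequality gives
$$s+h(s)=E_sT\le(E_0T)^{1/2}\{1+s^2J(0)\}^{n/2}\le C\,h(0)^{1/2}.$$
Hence $\max\{|h(0)|,|h(s)|\}\ge\gamma/n$. The same argument for $1-T$ applies at $1$ and $1-s$. In particular, $h$ is a nonzero polynomial with $k$ zeros, so $n\ge k$.

Pass to a subsequence on which $k/n\to t$. Let $\nu_k$ be the empirical measure of $K_k$. The functions $u_k=n^{-1}\log(|h|/C)$ are subharmonic, with $u_k\le\varphi$ and $\Delta u_k\ge2\pi(k/n)\nu_k$. They are at least $-o(1)$ at points tending to 0 and at points tending to 1.

By (H1), a further subsequence converges to a subharmonic $u\le\varphi$ with $\Delta u\ge2\pi t\nu$. Its supremum on every closed disc about 0 or 1 is nonnegative. Upper semicontinuity gives $u(0)=u(1)=0$. Thus $t\le t(\nu)$.

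*Construction.* Fix $0<t<t(\nu)$ and let $n=\lceil k/t\rceil$. Take $g$ from Lemma 3.5. Choose $\rho<\delta/2$ so that $g+tU=\varphi$ on the closed discs of radius $2\rho$ about 0 and 1. Put
$$q(z)=\prod_{p\in K_k}(z-p),\qquad u_k=g+n^{-1}\log|q| .$$
Then $u_k=\varphi+o(1)$ uniformly on those discs. Also $u_k\le\varphi+o(1)$ uniformly on $\mathbb C$. For $|z|\le2$ this follows from (H1). For $|z|\ge2$ it holds because $k/n\le t$ and $0\le k^{-1}\log|q|\to U$ uniformly.

Take $T^0$ from Lemma 3.4. Let $\chi$ be a smooth cutoff, supported in the two discs and equal to 1 on the concentric discs of radius $\rho$. By (H2) with weight $2ng$, there is $v$ with $\bar\partial v=h^0\bar\partial\chi/q$ and
$$\int\frac{|qv|^2e^{-2nu_k}}{(1+|z|^2)^2}\le\int|h^0\bar\partial\chi|^2e^{-2nu_k}\le Ce^{-\gamma n}.$$
The function $h=\chi h^0-qv$ is entire. It vanishes on $K_k$, since $\chi=0$ and $v$ is holomorphic near $K_k$. By Lemma 3.4, the entire function $r=h-h^0=(\chi-1)h^0-qv$ satisfies
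$$\int|r|^2N^{-2n}(1+|z|^2)^{-2}\le Ce^{-\gamma n}. \qquad [7]$$

Since $N$ is comparable to $1+|z|$, Eq. 7 forces $r$ to be a polynomial of degree at most $n$. The mean value inequality on discs of radius $1/n$, together with the Lipschitz property of $\varphi$, gives $|r|\le Ce^{-\gamma n}N^n$ for $|z|\le1$. For $|z|\ge1$, apply the same argument to $\zeta^nr(1/\zeta)$. This is valid because $|\zeta|N(1/\zeta)=\int|\zeta f_2+d|$ is positive and Lipschitz, and $(1+|z|^2)^{-2}dA$ is invariant under inversion.

Lemma 3.3 now supplies a statistic $S$ with $E_pS=r(p)$ and $\sup|S|\to0$. For large $k$, the statistic $T=T^0+\operatorname{Re}S$ takes values in $[0,1]$. Its bias at $p\in K_k$ is $\operatorname{Re}h(p)=0$. Hence $n^*(K_k)\le\lceil k/t\rceil$. Q.E.D.

**Proof of Theorem 1.4:** (a) Let $G$ be the law of $\pi(c)$. With $W$ as in Lemma 3.4, its moments are $E\{W(a_1)\cdots W(a_j)\}$ for $j\le n$. Before trial $r$, estimate them by averages over the earlier trials. Choose a probability measure $G_r$ on $[0,1]$ whose first $n$ moments are closest to these estimates, up to $1/r$.

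Almost surely, every weak limit point of $G_r$ shares its first $n$ moments with $G$. Since $2|K|\le n$, integrating $\prod_{p\in K}(z-p)^2$ shows that it is supported on $K$. It therefore equals $G$, and so $G_r\to G$.

In trial $r$, use a rule whose bias $h_r$ minimizes $\int h^2dG_r$ up to $1/r$. Both choices can be made measurably from countable dense families. The biases form a compact set, so $\int h^2dG_r\to\int h^2dG$ uniformly in $h$. As $n\ge n^*(K)$, it follows that $h_r\to0$ on $K$. The law of large numbers for bounded martingale differences gives consistency.

(b) Suppose that $n\le2k-2$. Take a measure $G$ with $k$ distinct atoms $p_j\in(\delta,1-\delta)$ and weights $w_j>0$. The Jacobian of its moments of orders $0,\dots,2k-2$ with respect to $(w_1,\dots,w_k,p_2,\dots,p_k)$ is a rescaled confluent Vandermonde matrix, and so it is invertible. Thus $p_1$ can move through an interval while these moments stay fixed.

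All the resulting experiments have the same waveform law, and hence the same rules $T_R$. A sorter consistent for all of them would give a rule unbiased on an interval, contrary to Theorem 1.1. So $n(k,\delta)\ge2k-1$.

Let $s_k$ be the supremum of $n^*(K)$ over sets of $k$ points in $[\delta,1-\delta]$. Part (a) and Section 1.1 give
$$\max(2k-1,s_k)\le n(k,\delta)\le\max(2k,s_k).$$
Every sequence of empirical measures on $[\delta,1-\delta]$ has a weakly convergent subsequence. Every $\nu$ is a limit of empirical measures of sets of $k$ distinct points. Theorem 1.3 therefore gives $s_k/k\to1/\tau_\delta$. Q.E.D.

**Proof of Theorem 1.5:** By symmetry, assume $J=J(0)$. Fix $0<J'<J$. Choose $\rho<1/8$ so that $\Delta\varphi\ge J'$ within distance $2\rho$ of 0 and 1.

*Eq. 3.* In Eq. 6 take $t=J'\delta^2/2$. Use $r_p=\delta$ for $p$ within $\rho$ of an endpoint, and $r_p=\delta(J'/J_*)^{1/2}$ otherwise. For small $\delta$ this shows that $\tau_\delta\ge J'\delta^2/2$.

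Conversely, let $\nu$ be the point mass at $\delta$, and let $u$ solve Eq. 2. Fix $s>1$ and apply the Poisson–Jensen formula on $|z-\delta|<s\delta$. The harmonic extension of $\tfrac12(\operatorname{Im}z)^2$ from the boundary is $\tfrac14\{s^2\delta^2-\operatorname{Re}[(z-\delta)^2]\}$. By Lemma 3.2(b),
$$0=u(0)\le\tfrac14J(s^2-1)\delta^2+o(\delta^2)-t\log s .$$
Let $\delta\to0$ and then $s\to1$. Together with the previous bound, this gives $\tau_\delta\sim J\delta^2/2$. Eq. 3 follows from Theorem 1.4.

*Eq. 4.* Let $\nu$ be uniform on $[\delta,1-\delta]$. We must show that $t(\nu)\sim J\delta/\log4$. Write $\zeta=\xi+iy$, and consider the finger
$$\Omega=\{|y|<\pi/2,\ |e^{-\zeta}-1|<1\}=\{|y|<\pi/2,\ \xi>-\log(2\cos y)\}.$$
This is a shape of Saffman–Taylor type (16), with its tip at $-\log2$. On the simply connected domain $\Omega\setminus[0,\infty)$, define
$$u^*(\zeta)=\tfrac12\operatorname{Re}\int_{-\log2}^{\zeta}\operatorname{Log}(e^{-s}-1)\,ds .$$

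On $\partial\Omega$ we have $e^{-\zeta}-1=e^{-2iy}$. So $u^*$ and $y^2/2$ have the same gradient there, and hence the same values. By symmetry, $u^*$ extends continuously across $[0,\infty)$, where $\partial_yu^*$ jumps from $-\pi/2$ to $\pi/2$.

Put $w=y^2/2-u^*$ in $\Omega$ and $w=0$ outside. Writing $\Lambda_I$ for length measure on $I$, we have
$$\Delta w=1_\Omega-\pi\Lambda_{[0,\infty)} .$$
In $\Omega$, $\partial_\xi w=-\tfrac12\log|e^{-\zeta}-1|>0$, so $w>0$ there. This derivative is integrable along the real axis, and $\partial_yw$ is bounded. Thus $w$ is bounded.

For the lower bound on $t(\nu)$, put $\ell=\delta/\log2$ and
$$w_0(z)=J'\ell^2\min\big\{w((z-\delta)/\ell),\ w((\rho-z)/\ell)\big\}.$$
A minimum of supersolutions is a supersolution, so $\Delta w_0\le J'-\pi J'\ell\,\Lambda_{[\delta,\rho]}$. Also $w_0(0)=0$, and for small $\delta$ the support of $w_0$ lies in $|z|<2\rho$. Hence $u_1(z)=\varphi(z)-w_0(z)-w_0(1-z)$ is subharmonic and meets the first two conditions of Eq. 2. Its Laplacian is at least $\pi J'\ell$ times length on $[\delta,\rho]\cup[1-\rho,1-\delta]$.

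Eq. 6 gives another subharmonic function $u_2$ meeting those two conditions, independent of $\delta$, with $\Delta u_2\ge\gamma\Lambda_{[\rho,1-\rho]}$. For fixed $\epsilon>0$ and small $\delta$, the combination $(1-\epsilon)u_1+\epsilon u_2$ shows that
$$t(\nu)\ge(1-2\delta)(1-\epsilon)J'\delta/\log4 .$$

For the upper bound, fix $s>1$ and put $\ell=s\delta/\log2$. Suppose that Eq. 2 has a solution $u$ with $t\ge J\ell/2$ for a sequence of $\delta\to0$. For fixed $X>0$ and small $\delta$, the function
$$v(\zeta)=\frac{u(\delta+\ell\zeta)}{J\ell^2}-u^*(\zeta)$$
is subharmonic on $\Omega\cap\{\xi<X\}$. By Lemma 3.2(b), $v\le w+o(1)$ there. At the interior point $\zeta_0=-(\log2)/s$, the condition $u(0)=0$ gives $v(\zeta_0)=w(\zeta_0)>0$.

Since $w=0$ on $\partial\Omega$, the maximum principle gives $w(\zeta_0)\le H_X\sup w$, where $H_X$ is the harmonic measure of the end $\xi=X$ seen from $\zeta_0$. But $H_X\to0$ as $X\to\infty$, because $\Omega$ lies in a strip. This contradiction shows that $t(\nu)\le sJ\delta/\log4$ for all small $\delta$.

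Letting $s\to1$, $\epsilon\to0$ and $J'\to J$, and applying Theorem 1.3, proves Eq. 4. Q.E.D.
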